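# Well Begun Is Half Done: A Theory of All-but-One Gating in the Neural Race

Claude

*Autonomous unpublished manuscript*

## Abstract

Jarvis et al. (2025) describe ReLU networks trained in $C=3,4,5$ contexts by a gated linear network with one pathway that is always on and $C$ pathways that are each off in exactly one context. We ask which pathways grow when all $2^C-1$ context gates compete. We first determine the vanishing-initialization limit of this race for arbitrary vector targets and arbitrary gates, under vanishing label noise. A pathway is recruited when the length of its integrated error signal reaches a threshold. We then show that all-but-one gating is general. If the contexts deviate from their mean in distinct directions and the mean is large enough, no gate that omits two or more contexts is recruited. For the symmetric task of Jarvis et al. we prove this without noise, for every $C$, with exact learning times, and we extend it to aligned pathways of every depth. On that task the all-but-one gates are the slowest learners of the residual they end up fitting. They win on a head start, and the resulting squared weight norm exceeds the minimum by a factor of order at least $\sqrt C$.

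## 1 Introduction

The neural race (Saxe et al., 2022) views a nonlinear network as a collection of gated linear pathways competing to explain the data. Jarvis et al. (2025) use it to account for mixed selectivity. In their task each item appears in $C$ contexts, and its target has a shared part and a context-specific part. They reproduce the ReLU learning curves with a *common* pathway, which is always on, and $C$ *all-but-one* pathways, which fit its residual. They attribute this structure to learning speed. The comparison among context gates is made by simulation for $C=3$ (their Proposition 4.2 and Appendix E), and the same pattern is reported for $C=4,5$.

Speed on the residual does not explain the pattern. In their symmetric task, a gate that is on in $k$ contexts sees a residual singular value proportional to $\sqrt{k(C-k)/C}$. For $C=3$ all proper gates tie. For larger $C$ the all-but-one gates tie for last place. We therefore ask: **if every context gate enters the race, which ones are recruited, and does "all but one" survive beyond this task and these values of $C$?**

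An answer requires following the losing pathways through all of training. Explicit limits of this kind are known for diagonal linear networks (Berthier, 2023; Pesme & Flammarion, 2023; Zhao et al., 2026), for orthogonal inputs (Boursier et al., 2022) and for diagonal tensor models (Yarotsky et al., 2026). Our pathways overlap and carry vectors. The mirror-flow method used for diagonal networks fails for a closely related grouped model (Li et al., 2023).

The closest idea is the *accumulated utility* of Kunin et al. (2025), by which dormant neurons keep their progress from one plateau to the next. They prove its agreement with gradient flow for diagonal networks. Our limit is an instance of that idea, and we prove it for gated pathways.

Our contributions are as follows:

- We find the limit of the race for all targets and gates, with no general-position or incoherence condition (Section 3).
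- We prove that a large shared component forces all-but-one gating, under a threshold with no explicit dependence on $C$ (Section 4).
- We solve the symmetric task without noise for every number of contexts and, from aligned weights, every depth (Sections 5 and 6).

## 2 Background

Let $Y=[y_1,\dots,y_C]\in\mathbb R^{d\times C}$ hold the targets of $C\ge2$ contexts. Our Gated Deep Linear Network (GDLN) has finitely many pathways $p$. Each has a nonzero gate $g_p\in\{0,1\}^C$, a scalar weight $a_p$ and a vector weight $v_p\in\mathbb R^d$. Gates may repeat. The residual and loss are

$$r=Y-\sum_p\beta_pg_p^\top,\qquad \beta_p=a_pv_p,\qquad L=\tfrac12|r|^2,$$

where $|\cdot|$ is the Euclidean or Frobenius norm. The weights follow

$$\dot a_p=v_p\cdot R_p,\qquad \dot v_p=a_pR_p,\qquad R_p=(r+\sigma\xi(t))\,g_p. \tag{1}$$

The label noise $\xi(t)$ equals $\xi_\ell$ on $[\ell,\ell+1)$, and the $\xi_\ell$ are independent and uniform on $[-1,1]^{d\times C}$. For $\sigma=0$ this is gradient flow.

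The model has two exact readings. With one-hot items and a scalar output, a pathway is a hidden unit with item weights $v_p$ and readout $a_p$. In the multi-output task of Section 5, each singular mode of the item features obeys its own copy of (1).

We fix the task and gates, let $\varepsilon\to0$, and write $\Lambda=\log(1/\varepsilon)$.

**Assumption 2.1.**

1. Initially $|v_p|\le a_p=\varepsilon^{1+o(1)}$ for every $p$.
2. We have $d\ge2$, and $\sigma=\sigma(\varepsilon)>0$ satisfies $\sigma\Lambda\to0$ and $\log(1/\sigma)=o(\Lambda)$.

Part 1 includes $v_p(0)=0$ and balanced weights in arbitrary directions. Since $a_p^2-|v_p|^2$ is conserved, $|v_p|\le a_p$ and $a_p>0$ at all times. Part 2 allows, for example, $\sigma=\Lambda^{-2}$. It is not used in Sections 5 and 6.

For a subspace $E\subseteq\mathbb R^C$ spanned by gates, let $\Pi_E$ be its orthogonal projector. Then $r_E=Y(I-\Pi_E)$ is the least-squares residual of those gates, and we put $L_E=\frac12|r_E|^2$. There are finitely many such $E$, including $\{0\}$.

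## 3 The Relay

**Definition 3.1 (Relay).** Each pathway has a position $x_p(s)$, with $x_p(0)=0$ and

$$\frac{dx_p}{ds}=|r_{E(s)}g_p|,\qquad E(s)=\operatorname{span}\{g_p:x_p(s)=1\}.$$

A pathway *arrives* when its position reaches $1$.

Speeds are constant between arrivals, and a pathway that has arrived has speed zero. Each arrival time enlarges $E$, so there are at most $C$ of them. After the last one all speeds vanish, and the loss is minimal.

**Informal Theorem 3.2.** On a logarithmic scale, the weights follow the relay.

**Theorem 3.2.** *Under Assumption 2.1, for any targets and gates,*

$$\Lambda^{-1}\log\big(a_p(s\Lambda)/\varepsilon\big)\to x_p(s)$$

*in probability, uniformly for bounded $s$. Moreover $r(s\Lambda)\to r_{E(s)}$ in probability for every $s$ that is not an arrival time.*

Thus a pathway that has not arrived has weights of size $\varepsilon^{1-x_p(s)+o(1)}$.

> **Proof Sketch:** The trajectory has bounded length, so training consists of boundedly many plateaus. On a plateau a pathway quickly turns towards its error signal and grows at rate $|R_p|$, unless it points almost exactly backwards. The noise makes it unlikely to point backwards for long. Hence $\log(a_p/\varepsilon)\approx\int|R_p|\,dt$. The weights are bounded, so the error signal must vanish once this integral reaches $\Lambda$. The full proof is in Appendices A and B.

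**Length and displacement.** In a diagonal network the relevant quantity is $|\int R_p\,dt|$. Progress can then be undone, and training ends at the minimum $\ell_1$-norm solution (Pesme & Flammarion, 2023). Here it is $\int|R_p|\,dt$, and progress is permanent.

The noise cannot be dropped for every task. Take $y_1=3\omega$ and $y_2=\omega$ for a unit vector $\omega$, with gates $(1,1)$ and $(0,1)$. The arrival times are $1/4$ and $1$. If instead $\sigma=0$ and $v_p(0)=0$, the vector weights stay on the line through $\omega$. The second pathway must then retrace its steps, and it is recruited at $3/2$.

## 4 Emergent All-but-One Gating

Write $y_c=\mu+\Delta_c$, where $\mu$ is the mean target. Let $\Delta=\max_c|\Delta_c|>0$ and

$$\chi=\min_{c\ne c'}\frac{|\Delta_c|+|\Delta_{c'}|-|\Delta_c+\Delta_{c'}|}{2\Delta}.$$

We have $\chi>0$ exactly when the deviations are nonzero and no two point in the same direction. For $d\ge2$ this holds for almost every task.

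**Informal Theorem 4.1.** If the contexts share enough, the network first learns their mean and then learns individual contexts as exceptions to it.

**Theorem 4.1.** *Suppose the network contains the common gate, the $C$ all-but-one gates and any other gates. Suppose that $\chi>0$ and*

$$|\mu|>(1+2/\chi)\,\Delta.$$

*Then in the relay the common gate arrives first, at least $C-1$ all-but-one gates follow, and the final loss is zero. No gate that is off in two or more contexts arrives. Consequently, under Assumption 2.1, there is $\alpha>0$ such that, on any horizon $O(\Lambda)$, all pathways with such gates stay below $\varepsilon^\alpha$ with probability tending to one.*

> **Proof Sketch:** When the common gate arrives, a gate that omits $j$ contexts has about $j/C$ left to run. Afterwards the residuals sum to zero, so its speed is the norm of the sum of the $j$ omitted residuals. The distances left are nearly additive over omitted contexts. The speeds are subadditive by the triangle inequality, and strictly so on the second plateau. The full proof is in Appendix C.

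After the first arrival, the limiting network fits the contexts whose all-but-one gates have arrived. On all other contexts it predicts their mean. This is a rule-plus-exception representation, to borrow the term of Nosofsky et al. (1994).

The shared component can hide other structure. Take even $C\ge4$ and $y_c=\mu\pm e_0+\eta e_c$, with orthonormal $e_0,\dots,e_C$ and each sign used for half the contexts. For $\mu=0$ and small $\eta>0$, the two cluster gates have the largest initial speed and arrive first. After a large enough vector is added to every target, they never arrive.

These dynamics also occur in finite ReLU networks whose context weights supply the gates. Consider one-hot item and context inputs. Give each hidden unit initial context weights $+B$ where its gate is on and $-B$ where it is off.

**Proposition 4.2.** *Suppose the targets, the noise and each unit's initial item weights sum to zero over items. Suppose that, within each gate, the initial item weights and readout weights sum to zero over units. Then gradient flow on all weights of the ReLU network coincides with that of the GDLN for as long as all item weights have magnitude below $B$.*

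By Lemma A.2, a constant $B$ independent of $\varepsilon$ suffices for Theorems 3.2, 4.1 and 5.1. For a scalar output, one can use pairs of units with opposite weights and identify $\mathbb R^d$ with the zero-sum vectors. The proof is in Appendix E.

## 5 The Effect of the Number of Contexts

Consider the symmetric task of Jarvis et al. (2025, Section 5). The same item features $\Phi$, with one column for each of $n$ items, appear in a shared output block and in the block of the current context. The target in context $c$ is $(e_0+e_c)\otimes\Phi$. We centre $\Phi$ over items, since the item mean depends on context alone and needs no gate.

Give every gate $n$ hidden units, zero readout and first layer $\varepsilon(I-\mathbf 1\mathbf 1^\top/n)$. This initialization satisfies Proposition 4.2. Each singular mode of $\Phi$ then follows (1) exactly, with $y_c$ proportional to $e_0+e_c$ (Appendix E). A singular value $\lambda$ only divides the learning times below by $\lambda$.

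This is the case $\gamma=1$ of the family

$$Y^\top Y=I+\gamma\mathbf 1\mathbf 1^\top,\qquad\gamma\ge0. \tag{2}$$

Let $Y^\circ=Y(I-\mathbf 1\mathbf 1^\top/C)$. A gate that is on in $k$ contexts has speed $f_k$ on $Y$ and $q_k$ on $Y^\circ$, where

$$f_k=\sqrt{k+\gamma k^2},\qquad q_k=\sqrt{\frac{k(C-k)}C}.$$

For $k<C$ define $\tau_k=(1-f_k/f_C)/q_k$.

**Theorem 5.1.** *Assume (2), let $\sigma=0$, and include each of the $2^C-1$ gates once, with $a_p(0)=\varepsilon$ and $v_p(0)=0$. Then $\tau_1>\dots>\tau_{C-1}$, and:*

1. *Put $s_1=1/f_C$ and $s_2=s_1+\tau_{C-1}$. The residual $r(s\Lambda)$ tends to $Y$ for $s<s_1$, to $Y^\circ$ for $s_1<s<s_2$, and to $0$ for $s>s_2$.*
2. *For small $\varepsilon$ the flow converges to zero loss. A pathway that is on in $k<C$ contexts ends with*
$$a_p(\infty)=\varepsilon^{\,q_k(\tau_k-\tau_{C-1})+o(1)}.$$

> **Proof Sketch:** Symmetry leaves only the plateaus $Y$ and $Y^\circ$. It also prevents any pathway from pointing backwards, so no noise is needed. Concavity of $f_k$ orders the finishing times. The full proof is in Appendix D.

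For $\gamma=1$ and $C=3$, the single-context pathways end at $\varepsilon^{1/\sqrt2-1/\sqrt6+o(1)}$, although their speed on the residual equals that of the winners. For $\gamma=1$ and large $C$, we have $s_1\sim1/C$ and $s_2\sim2/C$. Without its head start, an all-but-one pathway would need time $1/q_{C-1}>1$.

The quick solution is an expensive one.

**Corollary 5.2.** *In Theorem 5.1 the final value of $\sum_p(a_p^2+|v_p|^2)$ is at least $\sqrt2\,C-o(1)$. The same network has a zero-loss solution for which this sum is at most $4\sqrt C+2\sqrt{\gamma+1/C}$.*

Li et al. (2021) showed that greedy dynamics can miss the minimum norm in matrix factorization. Here the gap grows with the number of contexts.

## 6 The Effect of Depth

Now give each pathway $D\ge2$ scalar layers followed by its vector weight. Scalar layers that start equal stay equal, so $\beta_p=a_p^Dv_p$ and gradient flow reads

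$$\dot a_p=a_p^{D-1}v_p\cdot R_p,\qquad\dot v_p=a_p^DR_p,\qquad R_p=rg_p. \tag{3}$$

Turning towards a new error signal now takes as long as growing. The cost of the turn enters through

$$J(m)=\int_0^\infty(\cosh u+m\sinh u)^{-(D-1)}\,du.$$

**Theorem 6.1.** *Assume (2) and include each gate once. Start (3) from the aligned weights $a_p=\varepsilon$ and $v_p=\varepsilon Yg_p/|Yg_p|$. On the time scale $t=s\,\varepsilon^{1-D}$, the limiting residual changes from $Y$ to $Y^\circ$ and then to $0$ at*

$$s_1=\frac1{(D-1)f_C},\qquad s_2=s_1+\tau_{C-1}\,J\!\left(\frac{q_{C-1}}{f_{C-1}}\right).$$

*Every pathway that is off in two or more contexts has weights $O(\varepsilon)$ for all time.*

> **Proof Sketch:** A gate of size $k$ would finish at $s_1+\tau_kJ(q_k/f_k)$. Denser gates must turn further, but this time still decreases strictly in $k$. The full proof is in Appendix D.

## 7 Discussion

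All-but-one gating comes from the order of learning. While the common pathway learns the shared component, the gates most like it grow almost as fast. That lead outweighs their low speed on the residual. The explanation extends to any number of contexts, and to almost any pattern of deviations once the shared component is large enough.

The results have several limitations.

- The gates are given in advance. Proposition 4.2 does not show that a ReLU network with small context weights develops them.
- The general theorem uses vanishing label noise.
- The multi-output reduction uses an isotropic first layer. We have not treated independent Gaussian weights, under which item modes interact.
- The limit is taken at fixed $C$. For $\gamma=1$, the exponent of the gates that omit two contexts is asymptotic to $(2-\sqrt2)/C$. We therefore expect the pattern to blur when $C$ grows at a fixed initialization scale.

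## A Trajectories Have Bounded Length

Throughout the appendices $\varepsilon$ is sufficiently small, and $\bar s$ is a fixed horizon. The letter $K$ denotes constants that do not depend on $\varepsilon$ or the noise. Subscripts show dependence on auxiliary parameters.

This appendix allows any $D\ge1$, with noise only when $D=1$. Put $\theta=(\sqrt D\,a_p,v_p)_p$, so that the noiseless flow is $\dot\theta=-\nabla L$. Let $G=|\nabla L|$ and $\kappa=\frac{D+1}{2D+1}>\frac12$. We use Łojasiewicz's length argument (see Kurdyka, 1998), with an inequality that needs no prior bound on the weights.

**Lemma A.1.** *If $|v_p|\le a_p$ for all $p$, there is an $E$ with $|r-r_E|\le KG^\kappa$. If also $G\le1/K$, then $|L-L_E|\le KG^{2\kappa}$.*

**Proof.** We have $G\ge a_p^D|rg_p|$ and $|\beta_p|\le a_p^{D+1}$. Call $p$ large if $a_p>G^{1/(2D+1)}$, and let $E$ be the span of the large gates. Large pathways have $|rg_p|\le G^\kappa$, and the others have $|\beta_p|\le G^\kappa$. The first claim follows from

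$$r-r_E=r\Pi_E-\sum_{p\text{ not large}}\beta_pg_p^\top(I-\Pi_E).$$

Next,

$$L-L_E=\tfrac12|r-r_E|^2-\sum_p\beta_p\cdot r_Eg_p.$$

For small $G$, each $p$ with $r_Eg_p\ne0$ has $|rg_p|\ge1/K$. Such a pathway satisfies $|\beta_p|\le KG^{(D+1)/D}\le KG^{2\kappa}$. ∎

Define the finite, continuous function

$$\psi(u)=\int_0^u\Big(1+\big(\min_E|u'-L_E|\big)^{-1/(2\kappa)}\Big)\,du'.$$

By Lemma A.1 there is $c_0\in(0,1]$ with $\psi'(L)G\ge c_0$ whenever $G>0$.

**Lemma A.2.** *If $\sigma=0$, then for all $t<t'$,*

$$\int_t^{t'}|\dot\theta|\le K\big(\psi(L(t))-\psi(L(t'))\big). \tag{4}$$

*Under Assumption 2.1, $\sup|\theta|$, $\int|\dot\theta|$ and $\int G$ over $[0,\bar s\Lambda]$ are at most a constant $M$, for every realization of the noise.*

**Proof.** Suppose $|\dot\theta+\nabla L|\le\nu$ on $[t,t']$, where $\nu>0$. Then $-\dot L\ge(G^2-\nu^2)/2$. Let $\psi_\nu(0)=0$ and $\psi_\nu'=\min(\psi',1/\nu)$. Treating $G>\nu$ and $G\le\nu$ separately gives $\psi_\nu'(L)G^2\ge c_0(G-\nu)$. Hence

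$$-\frac d{dt}\psi_\nu(L)\ge\frac{c_0}2G-\nu.$$

For $\sigma=0$, integrate and let $\nu\to0$.

With noise, put $M=2+(2/c_0)\psi(|Y|^2+1)$. While $|\theta|\le M$ we may take $\nu=KM\sigma$, so that $\nu\Lambda\to0$. Integration bounds both $\int G$ and $\int|\dot\theta|$ by $M-2+o(1)$. Thus $|\theta|$ cannot reach $M$ before time $\bar s\Lambda$. ∎

## B Proof of Theorem 3.2

Call a time interval a *$\delta$-plateau for $E$* if $|R_p-r_Eg_p|\le\delta$ on it for all $p$.

By Lemma A.2, $r$ has variation at most $K$ on $[0,\bar s\Lambda]$. Split this interval into at most $K_\delta$ pieces on which $r$ oscillates by at most $\delta/(4\sqrt C)$. Since $\int G\le M$, Lemma A.1 shows that any piece longer than a suitable $K_\delta$ contains a time with $|r-r_E|\le\delta/(4\sqrt C)$ for some $E$. So every piece is a $\delta$-plateau or has length at most $K_\delta$.

Put $w_p=v_p/a_p$, so that $|w_p|\le1$. Dropping the index,

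$$\frac d{dt}\log a=w\cdot R,\qquad\dot w=R-(w\cdot R)\,w. \tag{5}$$

Let $\rho_0$ be the least nonzero value of $|r_Eg_p|$, or $1$ if there is none. Fix a small $\eta>0$ and set $\delta=\eta\rho_0/8$.

**Step 1: turning.** Consider a $\delta$-plateau $[t_-,t_+]$ for $E$, and a pathway with $r_Eg_p=\rho\omega$, where $\rho>0$ and $|\omega|=1$. By (5), $m=w\cdot\omega$ satisfies

$$\dot m\ge\rho(1-m^2)-2\delta. \tag{6}$$

This is at least $\rho\eta/2$ when $|m|\le1-\eta$. The plateau therefore consists of three consecutive, possibly empty, parts:

- a *backward* part, where $m<-1+\eta$ and $w\cdot R\le-\rho/2$;
- a turn, of length at most $4/(\rho\eta)$;
- a *forward* part, where $m\ge1-\eta$, $w\cdot R\ge\rho/2$ and $|R|-w\cdot R\le K\eta$.

Since $a_p\le M$ at both ends, every pathway with $r_Eg_p\ne0$ satisfies

$$a_p(t)\le K_\eta\exp\!\big(-\tfrac{\rho_0}2\min(t-t_-,\,t_+-t)\big). \tag{7}$$

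**Step 2: backward parts are short.** We adapt the two-trajectory argument of Jin et al. (2017). Choose an integer $W$ with $\log(\Lambda/\sigma)=o(W)$ and $W=o(\Lambda)$. Let $H$ be a constant to be fixed below.

For an integer $\ell$ and a pair $(E,p)$ with $r_Eg_p=\rho\omega\ne0$, call $(\ell,E,p)$ *stalled* if the following hold on $[\ell,\ell+W]$:

1. $|\theta|\le M$;
2. $a_{p'}\le e^{-HW}$ for every $p'$ with $r_Eg_{p'}\ne0$;
3. $|R_p-\rho\omega|\le\delta$ and $w_p\cdot\omega\le-1+\eta$.

By (7), a backward part longer than $K_HW$ contains a stalled window in its middle. We now bound the probability that a given triple is stalled.

Let $F$ be the span of the gates annihilated by $r_E$. Since $g_p\notin F$, there is $h\perp F$ with $h\cdot g_p=1$. Since $d\ge2$, there is a unit vector $u\perp\omega$. Take two noise sequences that agree except that

$$\tilde\xi_\ell=\xi_\ell+\lambda uh^\top,$$

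and suppose the triple is stalled for both.

The two trajectories agree at time $\ell$. Pathways with gates in $F$ receive identical noise, and all other pathways contribute $O(e^{-HW})$ to the residual. Grönwall's inequality, applied to the weights of the first group, gives $|\tilde r-r|\le Ke^{(K-H)W}$ on the window. Here $K$ does not depend on $H$. Fix $H$ large enough that

$$\tilde R_p-R_p=\sigma\lambda u\,\mathbb 1_{[\ell,\ell+1)}+O(e^{-W}).$$

By (5), the difference $z=\tilde w_p-w_p$ satisfies $z(\ell)=0$ and

$$\dot z=Qz+(I-\tilde w\tilde w^\top)(\tilde R-R),\qquad Q=-(w\cdot R)I-\tilde wR^\top.$$

Condition 3 places both $w$ and $\tilde w$ within $\sqrt{2\eta}$ of $-\omega$. Thus

$$Q=\rho(I+\omega\omega^\top)+O(\sqrt\eta),\qquad(I-\tilde w\tilde w^\top)u=u+O(\sqrt\eta).$$

Variation of constants gives

$$z(\ell+1)=\sigma\lambda\Big(\frac{e^\rho-1}\rho\,u+O(\sqrt\eta)\Big)+O(e^{-W}).$$

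For small $\eta$ it follows that $|z(\ell+1)|\ge\sigma|\lambda|/2-Ke^{-W}$. On the rest of the window, $\frac d{dt}|z|\ge\frac\rho2|z|-Ke^{-W}$. Since $|z|\le2$, we obtain $|\lambda|\le Ke^{-W/K}/\sigma$.

Fix all noise variables except $\xi_\ell$. The values of $\xi_\ell$ that stall the triple meet each line parallel to $uh^\top$ in a set of diameter at most $Ke^{-W/K}/\sigma$. By Fubini's theorem their probability obeys a bound of the same form. There are $O(\Lambda)$ triples, so with probability tending to one none is stalled.

**Step 3: the growth law.** On that event, short pieces, turns and backward parts have total length at most $K_\eta W=o(\Lambda)$. At all other times $0\le|R_p|-w_p\cdot R_p\le K\eta$. This includes plateaus with $r_Eg_p=0$, where $|R_p|\le\delta$. Since $\eta$ is arbitrary and $\sigma\to0$, (5) yields

$$\sup_{s\le\bar s}\left|\frac1\Lambda\log\frac{a_p(s\Lambda)}\varepsilon-\int_0^s|r(s'\Lambda)g_p|\,ds'\right|\to0\quad\text{in probability.} \tag{8}$$

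**Step 4: the limit.** It suffices to consider a sequence $\varepsilon\to0$ and noise realizations along which the errors in (8) vanish. By Helly's selection theorem, a subsequence of $r(s\Lambda)$ converges pointwise to some $r^*(s)$. Put

$$x_p^*(s)=\int_0^s|r^*g_p|,\qquad E^*(s)=\operatorname{span}\{g_p:x_p^*(s)=1\}.$$

Boundedness of $a_p$ and (8) give $x_p^*\le1$. If $x_p^*(s)<1$, then $\beta_p(s\Lambda)\to0$. Hence

$$r^*(s)(I-\Pi_{E^*(s)})=r_{E^*(s)}\quad\text{for every }s. \tag{9}$$

Once $x_p^*$ reaches $1$ it is constant, so $r^*g_p=0$ almost everywhere afterwards. Together with (9), this gives $r^*=r_{E^*}$ almost everywhere. Thus $x^*$ solves the relay equations, and induction over arrival times gives $x^*=x$.

Finally, $\dot L\le\nu^2/2$ and $\nu^2\Lambda\to0$, so $|r^*|$ is nonincreasing. If $s>0$ is not an arrival time, comparison with slightly earlier times gives $|r^*(s)|\le|r_{E(s)}|$. By (9), this forces $r^*(s)=r_{E(s)}$. The case $s=0$ is immediate. All subsequential limits agree, which proves the theorem. ∎

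## C Proof of Theorem 4.1

Put $b=\Delta/|\mu|$. The hypothesis is equivalent to $2b<\chi(1-b)$.

Index a gate by the set $T$ of contexts it omits, and let $j=|T|$. Its initial speed is $|(C-j)\mu-\sum_{c\in T}\Delta_c|$, which is within $jb|\mu|$ of $(C-j)|\mu|$. The common gate therefore arrives strictly first, at $s_1=1/(C|\mu|)$. At that time

$$\frac jC(1-b)\le1-x_T(s_1)\le\frac jC(1+b). \tag{10}$$

From then on $\mathbf 1\in E$, so the columns $r_c$ of $r_E$ sum to zero. Hence

$$\dot x_T=\Big|\sum_{c\in T}r_c\Big|\le\sum_{c\in T}\dot x_{\{c\}}. \tag{11}$$

Until the next arrival, $r_c=\Delta_c$ and $\dot x_T\le j\Delta$. By (10), this stage lasts at least $(1-b)/(C\Delta)$. For $j\ge2$, summing over unordered pairs in $T$ gives

$$\Big|\sum_{c\in T}\Delta_c\Big|\le\frac1{j-1}\sum_{\{c,c'\}\subseteq T}|\Delta_c+\Delta_{c'}|\le\sum_{c\in T}|\Delta_c|-j\chi\Delta.$$

So (11) has slack at least $j\chi\Delta$ during this stage. Integrate (11), using $x_{\{c\}}\le1$ and (10):

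$$x_T(\infty)-x_T(s_1)\le\frac jC\big(1+b-\chi(1-b)\big)<\frac jC(1-b)\le1-x_T(s_1).$$

Thus $x_T(\infty)<1$ for $j\ge2$.

The gates span $\mathbb R^C$, so the final residual is zero. Two contexts whose all-but-one gates both failed to arrive would receive the same output. This is impossible, because $\chi>0$ makes the targets distinct. The claim about the weights follows from Theorem 3.2. ∎

## D Proofs for the Symmetric Task

### D.1 There are only two plateaus

Let $\Pi=\mathbf 1\mathbf 1^\top/C$. By (2), $Y$ is injective, and each permutation matrix $P$ has an orthogonal $O$ with $OY=YP$. Replacing $g$ by $Pg$ and $v$ by $Ov$ preserves the flow and both initializations. The $v_p$ also remain in the column space of $Y$.

By uniqueness of solutions, $a_p$ depends only on the size $k$ of the gate, and we write it $a_k$. Likewise $r=YN$ for a matrix $N$ commuting with all permutations. Therefore

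$$r=\varphi_1Y\Pi+\varphi_2Y^\circ \tag{12}$$

for scalars $\varphi_1,\varphi_2$. The matrices $Y\Pi$ and $Y^\circ$ have orthogonal column spaces. No gate lies in $\mathbf 1^\perp$, so the only $r_E$ of the form (12) are $Y$, $Y^\circ$ and $0$. Write their losses as $L_1>L_2>0$.

**Lemma D.1.** *Given $\delta>0$, fix a sufficiently small $\zeta>0$. Let $t_i\le\infty$ be the first time with $L=L_i-\zeta$. Then*

$$|r-Y|\le\delta\text{ on }[0,t_1),\qquad|r-Y^\circ|\le\delta\text{ on }[t_1+K_\delta,t_2),$$

*and $|r(t)|\le K_\delta e^{-(t-t_2)/K}$ for $t\ge t_2$.*

**Proof.** Take $\zeta\le1/4$, smaller than half of each gap between the three losses. By (4), we may also arrange that $r$ moves by at most $\delta/2$ while $L$ stays within $\zeta$ of $L_1$ or of $L_2$. This gives the first claim.

By Lemma A.1 and (12), if $G$ is below some positive threshold, then $r$ is within $\delta/2$ of $Y$, $Y^\circ$ or $0$, and $L$ is within $\zeta/2$ of the corresponding loss. Since $\int G^2\le L(0)$, every interval of length $K_\delta$ contains such a time. Applying this just after $t_1$ gives the second claim. Applying it just after $t_2$ gives $|r|\le1/2$ from time $t_2+K_\delta$ onwards.

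From then on, $Y-r=\sum_p\beta_pg_p^\top$ has least singular value at least $1/2$. The weights are bounded by (4), so every $u\in\mathbb R^C$ satisfies

$$\tfrac12|u|\le\sum_p|\beta_p|\,|g_p\cdot u|\le K\Big(\sum_pa_p^{2D}(g_p\cdot u)^2\Big)^{1/2}.$$

Applied to the rows of $r$, this gives $L\le KG^2=-K\dot L$. ∎

In the next two proofs, let $\eta$, $\delta\le\eta\rho_0/(8\sqrt C)$ and $\zeta$ tend to zero with $\varepsilon$. We do so slowly enough that $K_\delta$, $1/\eta$ and $1/\zeta$ are $o(\Lambda)$.

At time $t_1$ the loss is $\zeta$ below $L_1$, so some $|\beta_p|\ge\zeta/K$. At time $t_2$ this holds for some pathway other than the common one, because the common pathway alone cannot bring the loss below $L_2$.

### D.2 Proof of Theorem 5.1

The function $f_k=\sqrt{k(1+\gamma k)}$ is increasing and concave in $k$. Thus $(f_C-f_k)/(C-k)$ is positive and nonincreasing, and

$$\tau_k=\frac1{f_C}\cdot\frac{f_C-f_k}{C-k}\cdot\sqrt{\frac{C(C-k)}k}$$

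is strictly decreasing.

Step 1 of Appendix B does not use noise. On the first plateau $w(0)=0$, so there is no backward part. Hence

$$\log(a_k(t)/\varepsilon)=(f_k+o(1))\,t+o(\Lambda),\qquad t\le t_1.$$

The weights are bounded, and at $t_1$ some $a_k=\varepsilon^{o(1)}$. Therefore $t_1=\Lambda/f_C+o(\Lambda)$.

All pathways with $k<C$ are consequently $o(1)$ up to time $t_1+K_\delta$. Until then, $\varphi_2=1+o(1)>0$. For such a pathway let $\omega=Y^\circ g_p/q_k$. By (12),

$$\frac d{dt}(\omega\cdot v_p)=a_p\varphi_2q_k>0.$$

So it has no backward part on the second plateau either. Including the common pathway, for which $q_C=0$, we obtain

$$\log(a_k(t)/\varepsilon)=\Lambda f_k/f_C+(q_k+o(1))(t-t_1)+o(\Lambda),\qquad t_1\le t\le t_2.$$

Again the weights are bounded, and at $t_2$ some $a_k$ with $k<C$ is $\varepsilon^{o(1)}$. Hence $t_2-t_1=\Lambda\tau_{C-1}+o(\Lambda)$.

After $t_2$, Lemma D.1 shows that the loss tends to zero and that each $\log a_k$ changes by $o(\Lambda)$. The weights converge by (4). Their final exponents are $1-f_k/f_C-q_k\tau_{C-1}=q_k(\tau_k-\tau_{C-1})$. ∎

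### D.3 Proof of Theorem 6.1

Rescale by $a=\varepsilon\bar a$, $v=\varepsilon\bar v$ and $t=\varepsilon^{1-D}s$. Equations (3) keep their form, and $|\bar v|=\bar a$.

Suppose first that $R=\rho\omega$ is constant and that $w\cdot\omega=m>0$ initially. In the variable $du=\rho\,\bar a^{D-1}ds$, the solution is $\bar a=\bar a_0(\cosh u+m\sinh u)$. It blows up after time $\bar a_0^{1-D}J(m)/\rho$, and $w\cdot\omega\to1$ as it does so.

On the residual $Y$, alignment gives $\bar a_k^{1-D}=1-(D-1)f_ks$. The common pathway blows up first, at the stated $s_1$. The others then have $\bar a_k^{1-D}=1-f_k/f_C$, and their cosine with $Y^\circ g_p$ is $m_k=q_k/f_k$. On the residual $Y^\circ$, they would blow up after a further time

$$\tau_kJ(m_k)=\frac C{f_C}\cdot\frac{f_C-f_k}{C-k}\cdot\frac{f_k}k\cdot m_kJ(m_k). \tag{13}$$

Here $f_k/k$ and $m_k^2=(C-k)/(C(1+\gamma k))$ decrease strictly in $k$. Also

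$$mJ(m)=\int_0^\infty\big(\cosh(u/m)+m\sinh(u/m)\big)^{-(D-1)}du$$

increases in $m$, because both terms in the bracket decrease. So (13) decreases strictly in $k$.

It remains to justify passing to these constant residuals. Along a subsequence, let $\varepsilon^{D-1}t_i\to s_i^*\in[0,\infty]$. By Lemma D.1, the rescaled residual converges in $L^1_{\rm loc}$ to the step function with values $Y,Y^\circ,0$ and switches at $s_1^*,s_2^*$. By Grönwall's inequality, each rescaled pathway converges to the solution driven by this step function, on every compact interval on which that solution exists.

*A plateau cannot end early.* If $s_1^*<s_1$, all weights would be $O(\varepsilon)$ at $t_1$. Given $s_1^*=s_1$, if $s_2^*<s_2$, all weights outside the common pathway would be $O(\varepsilon)$ at $t_2$. Both contradict the lower bounds $\zeta/K$ at the end of Section D.1.

*A plateau cannot end late.* Suppose it outlasted the corresponding blow-up time. Shortly before that time, the leading pathway has $w\cdot\omega>1/2$ and arbitrarily small $\bar a^{1-D}$. Inequality (6) holds with its right side multiplied by $\bar a^{D-1}>0$, so $w\cdot\omega\ge1/2$ persists on the plateau. Then

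$$\frac d{ds}\bar a^{1-D}=-(D-1)\,w\cdot R\le-\rho/4,$$

and $\bar a^{1-D}$ would become negative.

Hence $s_1^*=s_1$ and $s_2^*=s_2$. For $k\le C-2$, the limiting solution stays finite through $s_2$ by (13). The rescaled integral of $|r|$ after $t_2$ tends to zero, so these $\bar a_k$ remain bounded for all time. ∎

### D.4 Proof of Corollary 5.2

Let $\beta_{-c}$ be the final map of the gate that omits $c$. Theorem 5.1 gives $y_c-y_{c'}=\beta_{-c'}-\beta_{-c}+o(1)$, and the left side has norm $\sqrt2$. Summing over pairs gives $\sum_c|\beta_{-c}|\ge C/\sqrt2-o(1)$. The lower bound follows from $a_p^2+|v_p|^2\ge2|\beta_p|$.

For the upper bound take $k=\lfloor C/2\rfloor$. Give the common pathway $\beta=\mu$, which has norm $\sqrt{\gamma+1/C}$. Give each gate of size $k$ the map

$$\beta_p=\frac{C-1}{\binom Ck q_k^2}\,Y^\circ g_p,$$

and set the others to zero. The average of $gg^\top$ over these gates is $\frac{q_k^2}{C-1}I$ plus a multiple of $\mathbf 1\mathbf 1^\top$, so together they output $Y^\circ$. Their norms sum to $(C-1)/q_k\le2\sqrt C$. Balanced factors give $a_p^2+|v_p|^2=2|\beta_p|$. ∎

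## E Item Modes and ReLU Networks

Identify a gate with the set $S$ of contexts in which it is on. Let $A_S$ be its item-to-hidden matrix and $V_S$ its readout. Let $Y_c$ be the target matrix in context $c$, including any noise. The GDLN follows

$$\dot A_S=V_S^\top R_S,\qquad\dot V_S=R_SA_S^\top,\qquad R_S=\sum_{c\in S}\Big(Y_c-\sum_{S'\ni c}V_{S'}A_{S'}\Big). \tag{14}$$

**The reduction in Section 5.** This is the mode decoupling of Saxe et al. (2022), applied on the item side only. Write $\Phi=\sum_i\lambda_iu_iz_i^\top$ for the singular value decomposition, so that $z_i\perp\mathbf 1$. Let $P_0$ project onto the orthogonal complement of $\mathbf 1$ and the $z_i$. Substitute

$$A_S=\varepsilon P_0+\sum_ia_{S,i}\,z_iz_i^\top,\qquad V_S=\sum_i(v_{S,i}\otimes u_i)\,z_i^\top$$

into (14). Orthonormality removes all cross terms. Each mode satisfies (1) with $\sigma=0$, targets $y_c=\lambda_i(e_0+e_c)$ and initial weights $(\varepsilon,0)$. Dividing the weights by $\sqrt{\lambda_i}$ and multiplying time by $\lambda_i$ gives (2) with $\gamma=1$.

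**Proof of Proposition 4.2.** The hypotheses say that $Y_c\mathbf 1=0$, and that $A_S\mathbf 1$, $A_S^\top\mathbf 1$ and $V_S\mathbf 1$ vanish initially. Along (14), the vectors $A_S\mathbf 1$ solve a homogeneous linear system, and so do the pairs $(A_S^\top\mathbf 1,V_S\mathbf 1)$. All of them therefore remain zero. In particular, the residual in each context sums to zero over items.

Give the ReLU network these weights, with context weights held at $\pm B$. While the entries of $A_S$ have magnitude below $B$, no pre-activation is zero, and group $S$ is active exactly in the contexts of $S$. The output on item $i$ in context $c$ is

$$\sum_{S\ni c}V_S(A_Se_i+B\mathbf 1)=\sum_{S\ni c}V_SA_Se_i,$$

which is the output of the GDLN. The gradient in $A_S$ is the same as in (14). The gradient in the context weights, and the extra term in the gradient in $V_S$, are linear in the item sums of the residuals, so they vanish. This trajectory therefore solves the ReLU gradient flow. The loss is smooth near it, so the solution is unique. ∎
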